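# THE PATH LENGTH OF MONOTONIC STOCHASTIC SEARCH VIA LOCAL VOLUMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the distance travelled by Monotonic Stochastic Search (MSS), which tries one Gaussian perturbation of prescribed size $\alpha_t$ per iteration and keeps it only if it improves the objective. For every subanalytic objective with an initial sublevel set of finite diameter $R$, and every nonincreasing definable schedule, we prove that the expected path length after $T$ iterations is $\mathcal O\big(R+\sum_{t\le T}\alpha_t/t\big)$. The objective need not be continuous. For polynomials, the constant depends on the objective only through its degree and the dimension. The resulting criterion for finite length, $\sum_t\alpha_t/t<\infty$, is sharp already for a quartic in the plane. In particular, the iterates converge almost surely for step sizes as large as $(\log t)^{-1-\epsilon}$. With a constant step size $\alpha$, the expected number of accepted trials is $\mathcal O(R/\alpha+\log T)$, and for analytic objectives we find the exact asymptotic length and the limiting distribution of the visited points. We also obtain an almost-sure $o(1/T)$ rate for the best gradient norm on smooth subanalytic objectives, and finite length for the persistent variant pMSS on analytic objectives.

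## 1 INTRODUCTION

We are interested in minimizing a function $f$ on $\mathbb R^d$ when its values can only be compared. One of the oldest methods for this task perturbs the current point at random and moves only if the value improves (Matyas, 1965). Anonymous (n.d.) studies this method, with prescribed step sizes, under the name MSS. That paper proves an $\mathcal O(\sqrt{d/T})$ gradient rate for smooth objectives. It also proves $\liminf_t\|\nabla f(\theta^t)\|=0$ for a persistent variant, pMSS, and for MSS with spherical directions on $C^1$ objectives. These results concern gradients. We ask about the path itself: *how far does MSS travel?* Its trial steps have total length of order $\sum_t\alpha_t=\infty$, and it accepts arbitrarily small improvements, so it could wander forever along a valley of minimizers.

Two lines of work control the iterates of non-convex methods. The first combines sufficient decrease with the Łojasiewicz gradient inequality (Łojasiewicz, 1963; Absil et al., 2005). It covers finite-difference methods on smooth functions when the gradient error is driven to zero (Flokas et al., 2019; Khanh et al., 2023). The second treats prescribed step sizes and requires them to decay quickly. Bounded runs of stochastic gradient descent on analytic functions converge for $\alpha_t\asymp t^{-\gamma}$ with $2/3<\gamma\le1$, under moment conditions (Dereich & Kassing, 2021). Bounded subgradient sequences of Lipschitz subanalytic functions converge for $\alpha_t\asymp1/t$ (Lai & Song, 2025; see also Chzhen & Schechtman, 2026). Neither approach covers MSS. It has no sufficient-decrease test, and its steps can be much longer than the width of the set of improving points, so that almost all trials fail.

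**Contributions & Related Work.** We prove the following.

- **A length bound without smoothness.** The expected length is $\mathcal O(R+\sum_{t\le T}\alpha_t/t)$ (Theorem 1). The closest earlier tool is due to Glasmachers (2020), who shows that a trial with success probability $P$ reduces the volume of the sublevel set by $\Omega(\alpha^dP^2)$ in expectation. He deduces that the (1+1) evolution strategy has a critical limit point. Bounding the length requires a decrease of order $\alpha P$, even as $P\to0$, and Lemma 1 provides it. Its proof adapts the talweg argument used to bound gradient trajectories (Kurdyka, 1998; Bolte et al., 2010; D'Acunto & Kurdyka, 2021). We apply that argument to the logarithm of a local volume.

- **A sharp threshold.** For definable schedules, $\sum_t\alpha_t/t<\infty$ is necessary and sufficient for finite length on all objectives in our class (Theorems 3 and 4). We know of no earlier result giving convergence of the MSS iterates on general analytic objectives, for any non-summable schedule.

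- **Exact asymptotics for a constant step size.** On analytic objectives, MSS makes $(1+o(1))\log T$ moves, as in the classical count of records in an i.i.d. sequence (Rényi, 1962). We identify the limiting law of these moves (Theorem 2).

- **Stationarity, rates and persistence.** The limit of MSS is stationary and is not a strict saddle. On smooth subanalytic objectives, the best gradient norm is $o(1/T)$ almost surely for $\alpha_t=\alpha_0/t$ (Theorem 5). Without subanalyticity, the known almost-sure rates are $o(T^{-1/2+\epsilon})$ for MSS and the stochastic three points method, and $o(T^{-1/2})$ for a finite-difference variant (El Bakkali & Saadi, 2025; Anonymous, n.d.). Finally, pMSS has finite length on analytic objectives (Theorem 6).

## 2 LENGTH ANALYSIS FOR THE CLASS OF SUBANALYTIC FUNCTIONS

### 2.1 Length analysis for MSS algorithm

We use the following form of the method, in which ties are rejected.

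> **Algorithm 1** (MSS)
> **Input:** $\theta^1\in\mathbb R^d$ and step sizes $\{\alpha_t\}_{t\ge1}$.
> **For** $t=1,2,\dots$: draw $s_t\sim\mathcal N(0,I_d)$. Set $\theta^{t+1}=\theta^t+\alpha_ts_t$ if $f(\theta^t+\alpha_ts_t)<f(\theta^t)$, and $\theta^{t+1}=\theta^t$ otherwise.

Let $I_t$ indicate that trial $t$ is accepted, and put
$$N_T=\sum_{t\le T}I_t,\qquad \mathcal L_T=\sum_{t\le T}\|\theta^{t+1}-\theta^t\|,\qquad \Sigma_T=\sum_{t\le T}\frac{\alpha_t}{t}.$$

**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is finite at $\theta^1$. The set $K=\{f\le f(\theta^1)\}$ has finite diameter $R$, and $f|_K$ is globally subanalytic.*

Provided $K$ is bounded, this covers all semialgebraic functions, continuous or not. It also covers finite compositions of everywhere real-analytic functions with $\max$ and $\min$.

**Assumption 2.** *We have $\alpha_t=a(\log t)$, where $a:[0,\infty)\to(0,\infty)$ is nonincreasing and definable.*

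Throughout, *definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Any finite formula built from arithmetic operations, real powers, $\exp$ and $\log$ is definable.

Consider one step from $\theta\in K$ with step size $\alpha$, direction $s$ and outcome $\theta^+$. Write $P=P(\theta,\alpha)=\mathbb P(\theta^+\ne\theta)$. We call $(\theta,\alpha)$ *$\rho$-local* if $\mathbb P(\theta^+\neq\theta,\ \|s\|\le\rho)\ge P/2$.

**Lemma 1.** *Let Assumption 1 hold, let $\rho\ge1$, and let $a:[0,\infty)\to[0,\infty)$ be nonincreasing, definable and integrable. There is a nondecreasing function $\Lambda$ with $0\le\Lambda\le C\big(R+a(0)+\int_0^\infty a\big)$ such that*
$$\alpha P\le\mathbb E\big[\Lambda(f(\theta))-\Lambda(f(\theta^+))\big]$$
*for every $\rho$-local pair with $P>0$ and $\alpha\le a\big(\tfrac12\log\tfrac1P\big)$. For fixed $\rho$, one constant $C$ serves all $f|_K$ in a globally subanalytic family and all $a$ in a definable family.*

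This inequality plays the role that the Łojasiewicz inequality plays for gradient descent: after a change of scale on the values, a move is paid for by the decrease it produces. Pairs that are not local need a second argument. A long jump tends to land where improving points are more plentiful, and this limits how often such jumps can occur (Lemma 2 in the appendix). Together the two lemmas give the main result.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$ such that, for all $T\ge1$,*
$$\mathbb E[\mathcal L_T]\le\mathbb E\Big[\sum_{t\le T}\alpha_t(1+\|s_t\|^2)I_t\Big]\le C\,(R+\Sigma_T).$$
*The constant is uniform over families as in Lemma 1. In particular, it depends only on $d$ and $D$ for polynomials of degree at most $D$ and schedules $\alpha_t=\alpha_0t^{-\gamma}(1+\log t)^{-b}$ with $\gamma,b\ge0$.*

**Remark 1.** The proof also covers any nonincreasing schedule with $\alpha_t\le a(\log t)$, if $\Sigma_T$ is computed from $a(\log t)$. The constant is not explicit, and we make no claim of polynomial dependence on $d$.

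**Constant step size.** For $\alpha_t\equiv\alpha$, Theorem 1 gives
$$\mathbb E[N_T]\le C\Big(\frac R\alpha+1+\log T\Big),$$
with $C$ independent of $\alpha$ and $T$. Thus poor conditioning can make MSS wait a long time between moves, but it cannot make MSS move often. The next theorem evaluates the logarithmic term exactly. Let $X_0=\theta^1,X_1,X_2,\dots$ be the successive distinct iterates.

**Theorem 2.** *Let $f$ be real-analytic on $\mathbb R^d$, with $K$ bounded and $f(\theta^1)>\min f$, and let $\alpha_t\equiv\alpha$. As $\ell\downarrow\min f$, the uniform law on $\{f<\ell\}$ converges weakly to a law $\nu$. Define the probability measure*
$$\Pi_\alpha(dx,dy)\ \propto\ e^{-\|x-y\|^2/(2\alpha^2)}\,\nu(dx)\,\nu(dy).$$
*Almost surely, the empirical law of the pairs $(X_n,X_{n+1})$ converges weakly to $\Pi_\alpha$, and*
$$\frac{N_T}{\log T}\to1,\qquad\frac{\mathcal L_T}{\log T}\to\int\|x-y\|\,\Pi_\alpha(dx,dy).$$

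**Remark 2.** Suppose that the minimizers form a connected manifold on which the normal Hessian $H(x)$ is nonsingular. The Morse–Bott lemma shows that $\nu$ has density proportional to $\det H(x)^{-1/2}$, like the zero-temperature Gibbs law (Hwang, 1980). As $\alpha\to0$, the marginal of $\Pi_\alpha$ therefore tends to the law with density proportional to $\det H(x)^{-1}$. So MSS favours flat minimizers with the square of the Gibbs weight. The extra factor is the usual degree bias of a walk observed only when it moves (see van Nimwegen et al., 1999).

**Diminishing step sizes.** Letting $T\to\infty$ in Theorem 1 gives the following.

**Theorem 3.** *Under Assumptions 1 and 2, if $\sum_t\alpha_t/t<\infty$, then $\mathbb E[\mathcal L_\infty]<\infty$. In particular, $\theta^t$ converges almost surely to a point $\theta^\infty$.*

The condition cannot be weakened.

**Theorem 4.** *Let $f(x)=(\|x\|^2-1)^2$ on $\mathbb R^2$, let $0<f(\theta^1)\le1/4$, and let $\{\alpha_t\}$ be any positive nonincreasing sequence.*

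1. *If $\sum_t\alpha_t/t=\infty$, then $\mathcal L_\infty=\infty$ almost surely.*
2. *If $\sum_t\alpha_t^2/t=\infty$, then almost surely $\theta^t$ does not converge.*

**Remark 3.** For $\alpha_t=(1+\log t)^{-b}$, finite length is guaranteed exactly when $b>1$, and convergence can fail when $b\le1/2$. We do not settle whether the iterates always converge, possibly along a path of infinite length, when $1/2<b\le1$.

### 2.2 Convergence analysis for MSS algorithm

If $\sum_t\alpha_t=\infty$ and $\Sigma_\infty<\infty$, Theorem 1 forces the success probabilities to be small. This restricts both the limit and the gradients along the way.

**Theorem 5.** *In the setting of Theorem 3, let $f$ be real-valued and let $\sum_t\alpha_t=\infty$. The following hold almost surely.*

1. *If $f$ is locally Lipschitz, then $0$ belongs to the limiting subdifferential of $f$ at $\theta^\infty$.*
2. *If $f$ is $C^2$, then $\nabla f(\theta^\infty)=0$ and $\nabla^2f(\theta^\infty)\succeq0$.*
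3. *If $\nabla f$ is locally Lipschitz and $\alpha_t=\alpha_0t^{-\gamma}$ with $0<\gamma\le1$, then*
$$\min_{1\le t\le T}\|\nabla f(\theta^t)\|=o\big(T^{-\gamma-(1-\gamma)/d}\big).$$

The last rate is $o(T^{-1/2-1/(2d)})$ for $\gamma=1/2$ and $o(1/T)$ for $\gamma=1$. It holds for every $\alpha_0>0$. It is an asymptotic statement about each fixed objective, so it does not conflict with worst-case lower bounds for smooth functions.

### 2.3 Length analysis for pMSS algorithm

We describe the persistent method of Anonymous (n.d.) in blocks, one for each sampled direction.

> **Algorithm 2** (pMSS)
> **Input:** $\theta^1$, step sizes $\{\alpha_k\}_{k\ge1}$ and a margin $c_0>0$.
> **For** $k=1,2,\dots$: draw $s_k\sim\mathcal N(0,I_d)$. Try the step $\alpha_ks_k$ and accept it if $f$ does not increase. Repeat this with the same step as long as the last trial decreased $f$ by at least $c_0\alpha_k^2$.

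**Theorem 6.** *Let $f$ be real-analytic on $\mathbb R^d$ with $K$ bounded, and let $\alpha_k=\alpha_0k^{-\gamma}$ with $0<\gamma\le1$. Almost surely, the path of pMSS has finite length, and its limit satisfies $\nabla f(\theta^\infty)=0$ and $\nabla^2f(\theta^\infty)\succeq0$.*

For analytic objectives, this strengthens the earlier $\liminf$ guarantee. It also includes $\gamma\le1/2$, where the step sizes are not square-summable.

## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16, 2005.

Anonymous. Derivative-free optimization via monotonic stochastic search. Manuscript under review, n.d.

J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*, 362, 2010.

E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

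G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 44, 2000.

D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.*, 127, 2021.

S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385, 2021.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

T. El Bakkali and O. Saadi. On the almost sure convergence of the stochastic three points algorithm. *ICLR*, 2025.

L. Flokas, E.-V. Vlatakis-Gkaragkounis, and G. Piliouras. Efficiently avoiding saddle points with zero order methods: no gradients required. arXiv:1910.13021, 2019.

T. Glasmachers. Global convergence of the (1+1) evolution strategy to a critical point. *Evol. Comput.*, 28, 2020.

C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.*, 8, 1980.

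P. D. Khanh, B. S. Mordukhovich, and D. B. Tran. General derivative-free optimization methods under global and local Lipschitz continuity of gradients. arXiv:2311.16850, 2023.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48, 1998.

L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

J. Matyas. Random optimization. *Automation and Remote Control*, 26, 1965.

E. van Nimwegen, J. P. Crutchfield, and M. Huynen. Neutral evolution of mutational robustness. *PNAS*, 96, 1999.

A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand*, 8, 1962.

## A APPENDIX

We write $|E|$ for Lebesgue measure and set $S_\ell=\{y\in K:f(y)<\ell\}$ and $P_t=P(\theta^t,\alpha_t)$. The symbol $\mathbb E_t$ denotes expectation given the history before $s_t$ is drawn. Positive constants $c,C$ may change from line to line.

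We use three published facts. For the first two, see van den Dries & Miller (1996). The third follows from Comte et al. (2000).

- **(F1)** For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^k$, there is an $n_0$ with the following property. Each domain can be partitioned into at most $n_0$ points and open intervals, and on each interval every coordinate is $C^1$ and monotone.
- **(F2)** A definable family of nonempty sets has a definable selection.
- **(F3)** In a globally subanalytic family of bounded sets, Lebesgue measure is a definable function of the parameter.

Call $\ell$ a *plateau value* if $|K\cap\{f=\ell\}|>0$. The plateau values form a countable definable set. By (F1) their number is finite, and it is bounded in families.

### A.1 Length analysis for MSS algorithm

**Proof of Lemma 1.** Set
$$\kappa=(2\pi)^{-d/2}e^{-8\rho^2},\qquad M=8/\kappa,\qquad u_0=\log\big(16(4\rho)^d\big),\qquad A(u)=2\rho\,a\big((u-u_0)_+/2\big).$$
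Then $A$ is nonincreasing and definable, and $A(0)+\int_0^\infty A\le C\big(a(0)+\int_0^\infty a\big)$.

*Step 1: the potential.* For $x\in K$, $r>0$ and $\ell\in\mathbb R$, define
$$W(x,r,\ell)=\int_{S_\ell}(r-\|y-x\|)_+\,dy,\qquad u(x,r,\ell)=\log\frac{(2r)^{d+1}}{W(x,r,\ell)}\ge0.$$
The function $W$ is the volume of a subgraph, so it is definable by (F3). As a function of $\ell$, it is nondecreasing and left-continuous, it is continuous away from plateau values, and it tends to $0$ at $-\infty$.

Call $(x,r,\ell)$ *admissible* if
$$W>0,\qquad r\,|S_\ell\cap B(x,2r)|\le MW,\qquad r\le A(u).$$
Let $\lambda(\ell)\in[0,\infty]$ be the supremum of $r\,\partial_\ell W/W$ over the admissible triples at level $\ell$ at which $\partial_\ell W$ exists, with $\sup\emptyset=0$. Put
$$\Lambda_0(\ell)=\int_{-\infty}^\ell\lambda(v)\,dv+A(0)\,\#\{\text{plateau values}<\ell\},\qquad\Lambda=M\Lambda_0.$$

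*Step 2: the potential is bounded.* Fix $n\ge1$. By (F2), on $\{\lambda>0\}$ we can choose admissible triples $(x(\ell),r(\ell),\ell)$ satisfying
$$r\,\partial_\ell W/W\ge\tfrac12\min(\lambda(\ell),n).$$
The choice can be made definable jointly in $\ell$, the real parameter $n$ and the parameters of the families. By (F1), apart from finitely many points, $\{\lambda>0\}$ consists of at most $n_0$ intervals on which $x_1,\dots,x_d$, $r$ and $u(x(\ell),r(\ell),\ell)$ are $C^1$ and monotone. The number $n_0$ is independent of all the parameters.

Work on one such interval. For small $\eta>0$, let
$$\delta=\|x(\ell)-x(\ell-\eta)\|+|r(\ell)-r(\ell-\eta)|\le r(\ell).$$
The weights $(r-\|y-x\|)_+$ at these two choices of $(x,r)$ differ by at most $\delta$, and both vanish outside $B(x(\ell),2r(\ell))$. Since $S_{\ell-\eta}\subset S_\ell$,
$$W(x(\ell),r(\ell),\ell-\eta)\ge W(x(\ell-\eta),r(\ell-\eta),\ell-\eta)-\delta\,|S_\ell\cap B(x(\ell),2r(\ell))|.$$
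Subtract both sides from $W(x(\ell),r(\ell),\ell)$, divide by $\eta$, and let $\eta\downarrow0$. With primes denoting derivatives along the curve, admissibility gives
$$\partial_\ell W\le W'+(\|x'\|+|r'|)\,MW/r.$$
Since $W=(2r)^{d+1}e^{-u}$, we have $rW'/W=(d+1)r'-ru'$. Using $r\le A(u)$, we obtain
$$\tfrac12\min(\lambda,n)\le A(u)|u'|+M\|x'\|+(M+d+1)|r'|.$$
By monotonicity, the integrals of $A(u)|u'|$, $\|x'\|$ and $|r'|$ over the interval are at most $\int_0^\infty A$, $dR$ and $A(0)$, respectively. Summing over the intervals and letting $n\to\infty$ gives
$$\int_{\mathbb R}\lambda\le2n_0\Big(\int_0^\infty A+MdR+(M+d+1)A(0)\Big).$$
This proves the bound on $\Lambda$.

*Step 3: the decrease.* Let $(\theta,\alpha)$ be as in the statement. Set $r=2\rho\alpha$, $\ell=f(\theta)$ and $w(v)=W(\theta,r,v)$. The density of the trial point is at most $\alpha^{-d}$ everywhere, and at least $\kappa\alpha^{-d}$ on $B(\theta,2r)$. Locality gives $|S_\ell\cap B(\theta,r/2)|\ge\alpha^dP/2$. Hence
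$$w(\ell)\ge r\alpha^dP/4,\qquad|S_\ell\cap B(\theta,2r)|\le\alpha^dP/\kappa.$$

Let $m=\sup\{v:w(v)\le w(\ell)/2\}$. Left-continuity gives $w(m)\le w(\ell)/2$, so $m<\ell$. For $v\in(m,\ell]$ we have $w(v)>w(\ell)/2\ge r\alpha^dP/8$, and therefore
$$r\,|S_v\cap B(\theta,2r)|\le Mw(v),\qquad u(\theta,r,v)\le u_0+\log(1/P).$$
The second inequality gives $A(u)\ge2\rho\,a(\frac12\log\frac1P)\ge r$. Thus $(\theta,r,v)$ is admissible for all $v\in(m,\ell]$.

We claim that $\Lambda_0(\ell)-\Lambda_0(m)\ge r/2$. If $[m,\ell)$ contains a plateau value, this follows from $A(0)\ge r$. Otherwise $w$ is continuous on $[m,\ell]$ and piecewise $C^1$, so
$$\int_m^\ell\lambda\ge\frac r{w(\ell)}\int_m^\ell w'\ge\frac r2.$$

The set $E=B(\theta,r)\cap\{f\le m\}$ satisfies $r|E|\ge\lim_{v\downarrow m}w(v)\ge r\alpha^dP/8$. The trial point therefore lies in $E$ with probability at least $\kappa P/8=P/M$. On that event it is accepted, and $\Lambda\circ f$ drops by at least $Mr/2\ge M\alpha$. Since $\Lambda\circ f$ never increases, the lemma follows. $\square$

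The next lemma controls long jumps. For $h>0$, partition $\mathbb R^d$ into congruent cubes of diameter $h/2$, and let $Q(y)$ be the cube containing $y$. For $y\in K$, define
$$Z_h(y)=\log\frac{|Q(y)|}{|Q(y)\cap\{f\le f(y)\}|}\in[0,\infty].$$

**Lemma 2.** *There is $c_d\ge1$, depending only on $d$, such that whenever $h/2<\alpha\le h$ and $P=P(\theta,\alpha)>0$:*

1. $\mathbb E\big[Z_h(\theta^+)+\tfrac14\|s\|^2\ \big|\ \theta^+\ne\theta\big]\le\log(1/P)+c_d$;
2. $\log(1/P)\le Z_h(\theta)+c_d$, *unless $f(\theta)$ is a plateau value.*

**Proof of Lemma 2.** Translate and rescale so that $\theta=0$ and $\alpha=1$. The cubes then have diameter in $[1/2,1)$. Let $\mu$ be the standard Gaussian law.

If $f(0)$ is not a plateau value, then
$$P\ge\mu\big(Q(0)\cap\{f\le f(0)\}\big)\ge(2\pi)^{-d/2}e^{-1/2}(2\sqrt d)^{-d}e^{-Z_h(0)}.$$
This proves part 2.

For part 1, let $Y$ have law $\mu$ conditioned on $S=S_{f(0)}$. Put
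$$\pi_Q=\mu(Q\cap S)/P,\qquad F(y)=\mu\big(Q(y)\cap\{f\le f(y)\}\big).$$
For $z\in Q(y)$ we have $\|z\|^2\ge\|y\|^2-2\|y\|$, and also $|Q(y)|\le1$. Bounding the density on the cube gives
$$Z_h(y)+\tfrac12\|y\|^2-\|y\|\le\log(1/F(y)).\tag{1}$$

Given $Y\in Q$, the ratio $F(Y)/(P\pi_Q)$ is the conditional distribution function of $f(Y)$ evaluated at $f(Y)$. It stochastically dominates a uniform variable on $[0,1]$. Consequently,
$$\mathbb E\log\frac1{F(Y)}\le1+\log\frac1P+\sum_Q\pi_Q\log\frac1{\pi_Q}.\tag{2}$$
By Jensen's inequality,
$$\sum_Q\pi_Q\log\frac1{\pi_Q}\le\sum_Q\pi_Q\operatorname{dist}(0,Q)+\log\sum_Qe^{-\operatorname{dist}(0,Q)}\le\mathbb E\|Y\|+C,$$
where $C$ depends only on $d$. Combine this with (1), (2) and $2\|y\|\le\frac14\|y\|^2+4$. $\square$

To cover pMSS as well, we allow *extra moves*. At iteration $t$, the MSS update from $\theta^t$ produces a point $y^t$, and $I_t=\mathbf 1\{y^t\ne\theta^t\}$. The process then goes to any point $\theta^{t+1}$, determined by the history and $s_t$, with $f(\theta^{t+1})\le f(y^t)$. Let $J_t=\mathbf 1\{\theta^{t+1}\ne y^t\}$.

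**Lemma 3.** *Under Assumptions 1 and 2, every such process satisfies*
$$\mathbb E\sum_{t\le T}\alpha_t(1+\|s_t\|^2)I_t\le C\Big(R+\Sigma_T+\mathbb E\sum_{t\le T}\alpha_tJ_t\log\bar t\Big),$$
*where $\bar t=\max\{t'\le T:\alpha_{t'}>\alpha_t/2\}$. The constant is independent of $T$ and uniform over families as in Lemma 1.*

**Proof of Lemma 3.** Take $\rho^2=32c_d$. Let $\chi_t$ indicate that $(\theta^t,\alpha_t)$ is $\rho$-local.

*Local pairs.* Apply Lemma 1 to $a_T=a\mathbf 1_{[0,\log T]}$. These functions form a definable family, and $a_T(0)+\int a_T\le2\Sigma_T$. If $t\le T$ and $P_t\ge t^{-2}$, then $\alpha_t\le a_T(\frac12\log\frac1{P_t})$. If $P_t<t^{-2}$, then $\alpha_tP_t\le\alpha_t/t$. Telescoping $\Lambda(f(\theta^t))$ gives
$$\mathbb E\sum_{t\le T}\alpha_tP_t\chi_t\le C(R+\Sigma_T).\tag{3}$$

*All pairs.* Put $\sigma_t=\mathbb E_t[\|s_t\|^2I_t]$. When $\chi_t=0$ we have $\sigma_t\ge\rho^2P_t/2$, so in all cases
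$$P_t\le P_t\chi_t+\frac{\sigma_t}{16c_d}.\tag{4}$$

For $j\ge0$, let $h_j=2^{-j}\alpha_1$ and $\mathcal T_j=\{t\le T:h_j/2<\alpha_t\le h_j\}$. Each $\mathcal T_j$ is an interval of integers. Fix a nonempty one, with last element $T_j$, and put $\Gamma=\log T_j$. Define $Z(y)=\Gamma$ if $f(y)$ is a plateau value, and $Z(y)=\min(Z_{h_j}(y),\Gamma)$ otherwise. For $t\in\mathcal T_j$,
$$P_t\log(1/P_t)\le P_t\big(Z(\theta^t)+c_d\big)+e^{-\Gamma},$$
where the left side is $0$ if $P_t=0$. If $Z(\theta^t)<\Gamma$, this is part 2 of Lemma 2. If $Z(\theta^t)=\Gamma$, it follows from $P\log(e^{-\Gamma}/P)\le e^{-\Gamma}$.

Let $B_t$ indicate that $I_t=1$ and $f(y^t)$ is a plateau value. Use part 1 of Lemma 2, the last display, and $Z(\theta^{t+1})\le Z(y^t)+\Gamma J_t$. This gives
$$\tfrac14\sigma_t\le2c_dP_t+\mathbb E_t\big[Z(\theta^t)-Z(\theta^{t+1})\big]+e^{-\Gamma}+\Gamma\,\mathbb E_t[B_t+J_t].$$
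By (4), $2c_dP_t\le2c_dP_t\chi_t+\sigma_t/8$, and we absorb the last term on the left.

Now take expectations and sum over $\mathcal T_j$. The differences of $Z$ sum to at most $\Gamma$, and the terms $e^{-\Gamma}$ sum to at most $1$. Each plateau value is entered at most once, so $\sum_tB_t\le C$. Using (4) again,
$$\mathbb E\sum_{t\in\mathcal T_j}(P_t+\sigma_t)\le C\Big(1+\log T_j+\mathbb E\sum_{t\in\mathcal T_j}\big(P_t\chi_t+J_t\log T_j\big)\Big).$$

Multiply by $h_j$ and sum over the nonempty $\mathcal T_j$. For $t\in\mathcal T_j$ we have $\alpha_t\le h_j<2\alpha_t$ and $T_j\le\bar t$. Moreover, $T_j\ge t$ implies $h_j<2\alpha_t$, so
$$\sum_jh_j(1+\log T_j)\le2\sum_{t\le T}\frac1t\sum_{j:\,T_j\ge t}h_j\le8\Sigma_T.$$
Together with (3), this proves the lemma. $\square$

**Proof of Theorems 1 and 3.** Apply Lemma 3 with $J_t=0$, and use $\|s_t\|\le1+\|s_t\|^2$. Polynomials of degree at most $D$, restricted to their bounded sublevel sets, form a semialgebraic family. The functions $\alpha_0e^{-\gamma u}(1+u)^{-b}$ form a definable family. Theorem 3 follows by monotone convergence. $\square$

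**Proof of Theorem 2.** Write $f_\star=\min f$. Since $f$ is analytic and nonconstant, its level sets are null. Thus $V(\ell)=|S_\ell|$ is continuous and strictly increasing on $[f_\star,f(\theta^1)]$, with $V(f_\star)=0$.

Let $\nu_\ell$ be uniform on $S_\ell$. For a polynomial $g$, the function $\ell\mapsto\int g\,d\nu_\ell$ is bounded, and it is definable by (F3). By (F1) it has a limit as $\ell\downarrow f_\star$. Since $K$ is compact, $\nu_\ell$ converges weakly to some $\nu$.

Put $k(x,y)=e^{-\|x-y\|^2/(2\alpha^2)}$ and $k_0=\min_{K^2}k>0$. Given the past, $X_{n+1}$ has law proportional to $k(X_n,y)\,\nu_{f(X_n)}(dy)$. For continuous $g$ on $K^2$, equicontinuity gives
$$\int g(x,y)k(x,y)\,\nu_\ell(dy)\to\int g(x,y)k(x,y)\,\nu(dy)\quad\text{uniformly in }x\in K.\tag{5}$$

*Number of moves.* Let $V_n=V(f(X_n))$. For $z\in(0,1)$, choose $\ell$ with $V(\ell)=zV_n$. Then
$$\mathbb P(V_{n+1}<zV_n\mid X_0,\dots,X_n)=z\,\frac{\int k(X_n,y)\,\nu_\ell(dy)}{\int k(X_n,y)\,\nu_{f(X_n)}(dy)}.$$
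The fraction lies in $[k_0,1/k_0]$. The variables $\log(V_n/V_{n+1})$ therefore have bounded conditional second moments and conditional means at least $k_0$. The martingale strong law gives $V_n\to0$, so $f(X_n)\to f_\star$. By (5), the fraction then tends to $1$ uniformly in $z$. The conditional means tend to $1$, and the strong law now gives $\log(1/V_n)\sim n$.

The time spent at $X_n$ is geometric with a parameter $p_n\asymp V_n$. It falls outside $[n^{-2}/p_n,\,n^2/p_n]$ with conditional probability at most $2n^{-2}$. By Borel–Cantelli, its logarithm is asymptotic to $n$. The same then holds for the logarithm of the time of the $n$-th move. Hence $N_T\sim\log T$.

*Law of the moves.* Let $\mathcal K(x,dy)$ be the Markov kernel proportional to $k(x,y)\nu(dy)$. By (5) and the martingale strong law, almost surely
$$\frac1n\sum_{i<n}\Big(g(X_i,X_{i+1})-\int g(X_i,y)\,\mathcal K(X_i,dy)\Big)\to0$$
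for all $g$ in a countable dense subset of $C(K^2)$. Every limit point of the empirical laws thus has the form $\pi(dx)\mathcal K(x,dy)$. Its two marginals agree, so $\pi$ is invariant for $\mathcal K$.

Since $\mathcal K(x,\cdot)\ge k_0\nu$, the invariant law is unique. By symmetry of $k$, it is the marginal of $\Pi_\alpha$. The empirical laws therefore converge to $\Pi_\alpha$. Taking $g(x,y)=\|x-y\|$ gives the limit of $\mathcal L_T/\log T$. $\square$

**Proof of Theorem 4.** Constants here may depend on $\alpha_1$. Consider a step of size $\alpha\le\alpha_1$ from a point of radius $\varrho_0$. Put $q_0=\varrho_0^2-1$ and $\delta=|q_0|\in(0,1/2]$. Describe the trial point by its radius $\varrho=\sqrt{1+q}$ and its angular increment $\psi\in(-\pi,\pi]$. It is accepted exactly when $|q|<\delta$. The density of $(q,\psi)$ is
$$\frac1{4\pi\alpha^2}\exp\Big(-\frac{(\varrho-\varrho_0)^2}{2\alpha^2}\Big)\exp\Big(-\frac{\varrho\varrho_0(1-\cos\psi)}{\alpha^2}\Big).$$
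For $|q|\le1/2$, we have $|\varrho-\varrho_0|\asymp|q-q_0|$, and the last factor has $\psi$-integral of order $\alpha$. Three estimates follow.

- The success probability satisfies $P\ge c\min(1,\delta/\alpha)\ge c\delta$.
- For $z\le1/2$, we have $\mathbb P(|q|<z\delta)\le Cz(\delta/\alpha)e^{-c\delta^2/\alpha^2}\le CzP$.
- Given an accepted value of $q$, the density of $\psi$ is symmetric and at most $C/\alpha$. Hence $|\psi|\ge c\alpha$ with probability at least $1/2$.

Let $\tau_n$ be the time of move $n$, let $\psi_n$ be its angular increment, and let $\delta_n$ be the value of $\delta$ after it. By the first estimate, every $\tau_n$ is finite. By the second, $\log(\delta_{n-1}/\delta_n)$ has bounded conditional second moments. The martingale strong law gives $\delta_n\ge e^{-Cn}$ for all large $n$.

The waiting time $\tau_{n+1}-\tau_n$ has conditional mean at most $C/\delta_n$. Markov's inequality and Borel–Cantelli then give $\tau_n\le e^{C_1n}$ for all large $n$, with $C_1$ a constant.

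Let $p\in\{1,2\}$ and suppose that $\sum_t\alpha_t^p/t=\infty$. Grouping the indices into geometric blocks gives $\sum_n\alpha^p_{\lceil e^{C_1n}\rceil}=\infty$, so $\sum_n\alpha_{\tau_n}^p=\infty$. Given the history and $\tau_n$, the bounded variable $|\psi_n|^p$ has mean at least $c\alpha_{\tau_n}^p$. Lévy's extension of the Borel–Cantelli lemma yields $\sum_n|\psi_n|^p=\infty$ almost surely.

For $p=1$ this proves part 1, because move $n$ has length at least $c|\psi_n|$. For $p=2$, condition on all radii, move times and values $|\psi_n|$. The signs of the $\psi_n$ are then independent and fair, so $\sum_n\psi_n$ diverges almost surely. The iterates stay away from the origin, so their convergence would force this series to converge. This proves part 2. $\square$

### A.2 Convergence analysis for MSS algorithm

**Lemma 4.** *Let $K$ be bounded and $\nabla f$ locally Lipschitz. There is $c>0$ such that, for $\theta\in K$, $\alpha\le\alpha_1$ and $g=\|\nabla f(\theta)\|>0$,*
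$$\mathbb P\big(f(\theta+\alpha s)\le f(\theta)-cg\min(\alpha,g)\big)\ge c\min(1,g/\alpha)^d.$$

**Proof of Lemma 4.** Let $L>0$ be a Lipschitz constant of $\nabla f$ on a ball containing the $2\alpha_1$-neighbourhood of $K$, and put $r=\min(\alpha,g/(5L))$. On the ball of radius $r/2$ centred at $\theta-r\nabla f(\theta)/g$, we have
$$f-f(\theta)\le-rg/2+9Lr^2/8\le-rg/4.$$
This ball lies in $B(\theta,2\alpha)$, so the trial point falls in it with probability at least $c(r/\alpha)^d$. $\square$

**Proof of Theorem 5.** Theorem 1 gives $\sum_t\alpha_tP_t<\infty$ almost surely. Since $\sum_t\alpha_t=\infty$, we have $\liminf_tP_t=0$. Also $\alpha_t\to0$, because the schedule is nonincreasing and $\Sigma_\infty<\infty$.

*Part 1.* Let $G$ be a Lipschitz constant of $f$ on a ball containing the $2\alpha_1$-neighbourhood of $K$. Define $\epsilon_t\in[0,G]$ by
$$\min_{\bar B(\theta^t,\alpha_t)}f=f(\theta^t)-\epsilon_t\alpha_t.$$
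The open ball of radius $\epsilon_t\alpha_t/G$ around a minimizer consists of improving points and lies in $B(\theta^t,2\alpha_t)$. Hence $P_t\ge c\epsilon_t^d$, and $\epsilon_t\to0$ along a subsequence.

Let $z_t$ minimize $f(z)+(\epsilon_t+1/t)\|z-\theta^t\|^2/\alpha_t$ over $\bar B(\theta^t,\alpha_t)$. This function is larger on the boundary than at the centre, so $z_t$ is an interior point. Thus $f$ has a Fréchet subgradient at $z_t$ of norm at most $2(\epsilon_t+1/t)$. Since $z_t\to\theta^\infty$, passing to the subsequence proves the claim.

*Part 2.* The gradient vanishes by part 1. Suppose that $\nabla^2f(\theta^\infty)$ has a negative eigenvalue. Then there is a nonempty, bounded, symmetric open set $O$ such that $s^\top\nabla^2f(y)s<0$ for all $s\in O$ and all $y$ near $\theta^\infty$. For large $t$ and all $s\in O$,
$$f(\theta^t+\alpha_ts)+f(\theta^t-\alpha_ts)<2f(\theta^t).$$
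At least one of $\pm s$ is therefore accepted. This gives $P_t\ge\mathbb P(s\in O)/2$ for all large $t$, which contradicts $\liminf_tP_t=0$.

*Part 3.* Let $g_T=\min_{t\le T}\|\nabla f(\theta^t)\|$. By Lemma 4,
$$cT^{1-\gamma}\min(1,T^\gamma g_T)^d\le\sum_{T/2\le t\le T}\alpha_tP_t\to0.$$
Since $T^{1-\gamma}\ge1$, the minimum eventually equals $T^\gamma g_T$, and the rate follows. $\square$

### A.3 Length analysis for pMSS algorithm

**Proof of Theorem 6.** Let $x_k$ be the first point of block $k$, and let $n_k$ be the number of sufficient decreases in that block. Each $n_k$ is finite because $f$ is bounded below. Level sets are null, so the first trial of a block is almost surely not a tie. Hence $\{x_k\}$ is a process with extra moves, and $J_k\le n_k$. The path in block $k$ has length at most $\alpha_k\|s_k\|(I_k+n_k)$.

*Step 1: decay of the values.* The inequality of Łojasiewicz (1963) states that $\|\nabla f(x)\|\ge c|f(x)-f(x_\ast)|^\vartheta$ near each critical point $x_\ast$, for some $\vartheta\in[1/2,1)$. By compactness, the set $\mathcal C$ of critical values of $f$ on $K$ is finite, and there is a single $\vartheta\in[1/2,1)$ such that
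$$\|\nabla f(x)\|\ge c\operatorname{dist}(f(x),\mathcal C)^\vartheta\qquad(x\in K).$$
Put $e_k=\operatorname{dist}(f(x_k),\mathcal C)$ and $\varphi(v)=\int_{\min f}^v\operatorname{dist}(z,\mathcal C)^{-\vartheta}dz$. The function $\varphi$ is increasing and bounded on $f(K)$.

Suppose that $\alpha_k\le1$ and $e_k\ge\alpha_k^{1/\vartheta}$. Then $\|\nabla f(x_k)\|\ge c\alpha_k$. By Lemma 4, with probability at least $c$ the first trial lowers $f$ by at least $c_1\alpha_ke_k^\vartheta$, for a constant $c_1\in(0,1]$. This amount is at most $e_k$, since $e_k^{1-\vartheta}\ge\alpha_k^{(1-\vartheta)/\vartheta}\ge\alpha_k$. On an interval of that length just below $f(x_k)$, the distance to $\mathcal C$ is at most $2e_k$. So $\varphi\circ f$ drops by at least $c_1\alpha_k/2$. Telescoping gives
$$\sum_k\alpha_k\mathbf 1\{e_k\ge\alpha_k^{1/\vartheta}\}<\infty\quad\text{almost surely}.$$

Since $\sum_{n/2\le k\le n}\alpha_k\ge c$, for all large $n$ there is some $k\in[n/2,n]$ with $e_k<\alpha_k^{1/\vartheta}$. The values $f(x_k)$ are nonincreasing and $\mathcal C$ is finite. Their limit $f_\infty$ therefore belongs to $\mathcal C$, and $f(x_n)-f_\infty=\mathcal O(\alpha_n^{1/\vartheta})$.

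*Step 2: the repeated steps.* By the sufficient-decrease rule,
$$\sum_{n\le k<2n}\alpha_kn_k\le\frac{f(x_n)-f_\infty}{c_0\alpha_{2n}}=\mathcal O\big(\alpha_n^{1/\vartheta-1}\big).$$
Summing over $n=1,2,4,\dots$ gives
$$\sum_k\alpha_kn_k(1+\log k)<\infty\quad\text{almost surely}.\tag{6}$$
Since $\|s_k\|=\mathcal O(1+\log k)$ almost surely, we also have $\sum_k\alpha_k\|s_k\|n_k<\infty$.

*Step 3: the first steps.* Fix an integer $B$. Modify the process by suppressing all extra moves from the first block $k$ at which $\sum_{i\le k}\alpha_iJ_i(1+\log i)$ would exceed $B$. For our schedule, $\bar k\le2^{1/\gamma}k$ and $\Sigma_\infty<\infty$. Lemma 3 shows that the modified process almost surely satisfies
$$\sum_k\alpha_k\|s_k\|I_k<\infty,\qquad\sum_k\alpha_kP(x_k,\alpha_k)<\infty.$$
By (6), almost every path of pMSS coincides with the modified path for some $B$. Both sums are therefore finite for pMSS.

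The first sum and Step 2 give finite length. The second gives $\liminf_kP(x_k,\alpha_k)=0$. The proofs of parts 1 and 2 of Theorem 5 now apply to $\{x_k\}$ and give the two conditions at the limit. $\square$
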